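# Adaptive confidence sets that exist but cannot be implemented

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse regression with a restricted isometry design, polynomial time estimators adapt to the unknown sparsity at the minimax rate. Assuming the planted clique conjecture, we show that optimal adaptive confidence sets cannot in general be computed in polynomial time.

Let $s$ be the true sparsity and $S$ a known upper bound on it. Adaptive honest balls have squared radius of order $(s\log p+f)/n$, where $f$ is the price of not knowing $s$. Every restricted isometry design requires $f\gtrsim\sqrt S$, and known polynomial time methods give $f\lesssim\min(S\log p,\sqrt n)$. We construct designs on which both bounds are essentially tight. Exhaustive search attains $f\asymp\sqrt{S\log p}$, while no polynomial time method attains $f\le n^{1/2-\varepsilon}$, even after unlimited preprocessing of the design. This holds for $n\le S^{4/3}$ under the planted clique conjecture, and for $n\le S^{2-\varepsilon}$ under its hypergraph version. For methods that take the design as an input, the conjecture for graphs gives the largest possible gap, up to $n^{\varepsilon}$, at every polynomial sparsity level.

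## 1 Introduction

Let $X$ be a known $n\times p$ matrix with $p$ much larger than $n$, and suppose that we observe
$$Y=X\theta+\xi,\qquad \xi\sim N(0,I_n).\tag{1.1}$$
The vector $\theta$ has $s$ non-zero coordinates, and only an upper bound $S$ on $s$ is known. If $X/\sqrt n$ is nearly an isometry on sparse vectors, the Lasso and the Dantzig selector have squared error of order $s\log p/n$ (Candès and Tao, 2007; Bickel et al., 2009). For estimation, neither adaptation nor fast computation costs anything in the rate.

A confidence ball must also report its own accuracy, and this has a cost. A ball that covers every $S$-sparse vector cannot shrink below a certain size, even when $\theta=0$. Carpentier (2015) asked whether the adaptation that is statistically possible can also be achieved by a feasible computation. She proposed a fast procedure for general restricted isometry designs, whose guarantees match the lower bounds known for Gaussian designs.

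Those lower bounds say nothing about a particular matrix $X$, which the statistician knows. We therefore ask the question design by design. *If an adaptive and honest confidence set exists for a given restricted isometry design, does an implementable one exist?*

The answer is yes, up to logarithms, when the spectrum of $X$ is flat. In general it is no, and the failure can be as large as the general bounds allow. There are designs that are the best possible for an unrestricted statistician and the worst possible for one restricted to polynomial time. Their isometry constants are arbitrarily good, the noise is Gaussian with known variance, and estimation remains easy.

## 2 Literature review

Nickl and van de Geer (2013) studied adaptation to two sparsities $S_0\ll S$ under random design. Unless $S_0\log p\gtrsim\sqrt n$, one must remove from the model the vectors that lie close to the $S_0$-sparse ones. The required margin is of order $\min(n^{-1/4},\sqrt{S\log p/n})$. One of their tests searches over all supports of size $S_0$. Carpentier (2015) replaced this search by $O(np)$ operations on the Lasso, and allowed fixed designs. Cai and Guo (2018) and Carpentier and Verzelen (2021) developed the minimax theory of loss estimation and sparsity testing. For signal detection, see Ingster et al. (2010) and Verzelen (2012). The lower bounds in these papers are statistical, and concern random or least favourable designs.

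The known computational barriers have other sources.

- For prediction, they arise from ill-conditioned designs (Zhang et al., 2014; Kelner et al., 2024).
- Certifying the restricted isometry property is hard (Koiran and Zouzias, 2014; Wang et al., 2016). Here the property is granted.
- Xie and Huang (2026) study barriers for testing linear functionals in sparse regression.
- Closest in spirit, Diakonikolas et al. (2026) prove a statistical query lower bound for confidence sets for a Gaussian mean that adapt to an unknown contamination level.

To our knowledge, no computational barrier was known for adaptation to sparsity in (1.1). Table 1 summarises our results.

| | Flat spectrum | Any restricted isometry design | Designs of Theorem 5.4, $R\asymp S\log p$ |
|---|---|---|---|
| Best $f$ | $\min(S,\sqrt n)$ | at least $\sqrt S$ | $\sqrt S$ |
| Best implementable $f$ | $\min(S,\sqrt n)$ | at most $\min(S,\sqrt n)$ | at least $\min(S^{D/(D+1)},\sqrt n)$ |

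*Table 1: The term $f$ in the squared radius $(s\log p+f)/n$, up to logarithms. The bottom right entry holds up to $n^\varepsilon$, under the planted clique conjecture for $D$-uniform hypergraphs.*

Reductions from planted clique entered statistics with Berthet and Rigollet (2013). We use the conversion of a graph into Gaussian data due to Ma and Wu (2015); see Luo and Zhang (2022) for tensors. The upper bounds combine risk estimation (Baraud, 2004; Robins and van der Vaart, 2006) with a scan like that of Butucea and Ingster (2013).

These tools do not give a gap by themselves. In submatrix detection the parameter is *assumed* to have a block structure, whereas our confidence set must cover *all* sparse vectors. The new step is Proposition 5.3. It builds a restricted isometry under which every sparse vector is easy to detect unless it encodes a small hypergraph. All proofs are in the supplementary material.

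## 3 Setting

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $l_0(s)$ for the set of vectors with at most $s$ non-zero coordinates.

### 3.1 Assumption on the dimensions

Fix $\alpha\in(0,1/2]$. The integers $p$ and $S$ depend on $n$, with
$$n^2\le p\le n^{1/\alpha},\qquad S\ge n^\alpha .$$
All statements are for $n$ large enough.

### 3.2 Assumption on the design matrix $X$

Fix an integer $a\ge4$, as large as desired, and $\eta\in(0,1/18]$, as small as desired.

**Definition 3.1.** The design $X$ is *admissible* if
$$(1-\eta)\|v\|^2\le \|Xv\|^2/n\le(1+\eta)\|v\|^2\qquad\text{for all }v\in l_0(aS).$$
Its *effective rank* is $r(X)=(\operatorname{tr}X^\top X)^2/\|X^\top X\|_F^2$.

With $a=66$, this implies the design assumption of Carpentier (2015). We always have $r(X)\le n$. Equality holds for orthogonal rows of equal length, as in Fourier sampling. For standard Gaussian designs, $r(X)\asymp n$ with high probability.

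### 3.3 Adaptive, honest and implementable confidence sets

Fix $\delta\in(0,1/10]$ and let $\Theta=\{\theta\in l_0(S):\|\theta\|\le1\}$. Our upper bounds do not use the restriction on the norm. A *ball* is a possibly randomised statistic $(\hat\theta,\hat\rho)$ giving a centre and a radius.

**Definition 3.2.** A ball is *honest* if $\mathbb P_\theta(\|\hat\theta-\theta\|\le\hat\rho)\ge1-\delta$ for all $\theta\in\Theta$. It has *floor* $f$ if, for a constant $C$, all $1\le s\le S$ and all $\theta\in\Theta\cap l_0(s)$,
$$\mathbb P_\theta\big(n\hat\rho^2\le C(s\log p+f)\big)\ge1-\delta .$$

An honest ball with floor $f$ has the minimax size for all $s\ge f/\log p$ simultaneously, with no margin condition.

**Definition 3.3.** Given a sequence of designs, a sequence of balls is *implementable* if the centre and radius are computed by randomised Boolean circuits of size polynomial in $n$. The input is $Y$, with each coordinate rounded to polynomially many bits. The circuits may depend on $X$ in any way.

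This covers every polynomial time algorithm, and allows unlimited preprocessing of $X$. A confidence set of another shape falls under the definition as soon as one can compute a point in it and a bound on its diameter.

### 3.4 Computational assumption

Let $D\ge2$. Under $H_0$, each $D$-subset of $[N]$ is an edge of a hypergraph $G$ independently with probability $1/2$. Under $H_1$, one also adds all $D$-subsets of a uniformly random set of $\kappa$ vertices.

**Assumption $\mathrm{PC}_D$.** For every $\beta\in(0,1/2)$, with $\kappa=\lfloor N^{1/2-\beta}\rfloor$, all circuits $\psi_N$ of polynomial size satisfy
$$\liminf_{N\to\infty}\ \big[\mathbb P_{H_0}(\psi_N=1)+\mathbb P_{H_1}(\psi_N=0)\big]\ge1/2 .$$

For $D=2$ this is the planted clique conjecture, stated for circuits. For $D\ge3$ it is the circuit form of the hypergraph conjecture of Zhang and Xia (2018) and Luo and Zhang (2020).

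Below, $c$ and $C$ denote positive constants depending only on $\alpha,a,\eta,\delta,D$.

## 4 Adaptive estimation of $\theta$

Splitting the rows of a fixed design may destroy admissibility, so we duplicate the data instead (see Nemirovski, 2000). Draw $\xi'\sim N(0,I_n)$ and put $Y^\pm=Y\pm\xi'$. These two vectors are independent, each with law $N(X\theta,2I_n)$.

Let $\lambda=3\sqrt{\log(4p/\delta)/n}$. The Dantzig selector $\tilde\theta$ minimises $\|b\|_1$ subject to $\|X^\top(Y^+-Xb)\|_\infty\le n\lambda$. Let $\hat\theta$ keep its $S$ largest coordinates in absolute value. The following bound is standard.

**Proposition 4.1.** If $X$ is admissible and $\theta\in l_0(s)$ with $s\le S$, then $\|\hat\theta-\theta\|\le16\lambda\sqrt s$ with probability at least $1-\delta/2$.

## 5 Adaptive and honest confidence sets for $\theta$

### 5.1 Bounds that hold for every design

**Construction of the confidence set.** Let $\mathcal P$ be a finite family of orthogonal projectors of $\mathbb R^n$, with ranks $d_P$ and weights $L_P\ge1$ such that $\sum_Pe^{-L_P}\le1$. Suppose that, for some $K$,
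$$n\|v\|^2\le K\max_{P\in\mathcal P}\|PXv\|^2\qquad\text{for all }v\in l_0(2S).\tag{5.1}$$
Put $\tau=\max_P(\sqrt{d_PL_P}+L_P)$ and $b_\delta=6(1+\log(8/\delta))$.

> **Algorithm 1.**
> 1. Compute $\hat\theta$ from $Y^+$ as in Section 4.
> 2. Form the residual $Z=(Y^--X\hat\theta)/\sqrt2$.
> 3. Return the ball with centre $\hat\theta$ and radius given by
> $$n\hat\rho^2=4K\Big(\max_{P\in\mathcal P}\big(\|PZ\|^2-d_P\big)+b_\delta\tau\Big)_+ .$$

**Proposition 5.1.** If $X$ is admissible and (5.1) holds, this ball is honest. For $\theta\in l_0(s)$ with $1\le s\le S$, it satisfies $n\hat\rho^2\le CK(s\log p+\tau)$ with probability at least $1-\delta$.

**Theorem 5.2.** Let $X$ be admissible.

(a) There is an honest ball with floor $\min(S\log p,\sqrt n)$, computed by one linear program and $O(np)$ further operations.

(b) We have $r(X)\ge S/16$, and every honest ball satisfies
$$\mathbb P_0\Big(n\hat\rho^2\ge c\min\big(S,\sqrt{r(X)}\big)\Big)\ge3/4 .$$

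Part (a) restates the rate of Nickl and van de Geer (2013) and Carpentier (2015). Part (b) shows that this rate is optimal, up to a logarithm, for each design with $r(X)\gtrsim\min(S^2,n)$. It also shows that no design has a floor of smaller order than $\sqrt S$.

### 5.2 Designs on which adaptation cannot be implemented

From now on $R$ is an integer with
$$C_0S\log p\le R\le n/2,\qquad C_0=1024\,a/\eta^2 .\tag{5.2}$$

**Construction of the design.** The construction takes three inputs:

- a set $\mathcal E$ of at most $n/2$ *edges*, each incident to $D$ vertices of $[N]$, where $N\le\sqrt n$ and parallel edges are allowed;
- an integer $1\le k\le\min(n^{1/4},\sqrt S)$;
- a matrix $B$ with columns indexed by $\mathcal E$ and $\|B\|\le1$, which is zero until Section 5.3.

For $u\in\mathbb R^{\mathcal E}$, let $u^{(i)}$ keep only the edges incident to the vertex $i$. Let $u_V$ keep only the edges whose vertices all lie in $V$. With the absolute constant $c_0$ of Lemma C.1, put
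$$m=\lfloor S/(2k)\rfloor,\qquad q=\lfloor c_0m/\log p\rfloor,\qquad t=\lceil aS/q\rceil\le Ck\log p .$$

Split the parameter as $\theta=(x,w,z)$. The part $x$ has a block $x_e\in\mathbb R^t$ for each edge, and $w$ has a block $w_i\in\mathbb R^m$ for each vertex. Together they use at most $n^{3/2}$ coordinates, and $z$ holds the rest.

Let $H$ be an $m\times|\mathcal E|$ matrix with independent $N(0,1/m)$ entries, let $\gamma=\eta/(40\sqrt D)$, and define
$$(Ux)_e=t^{-1/2}\sum_{j\le t}x_{e,j},\qquad \Phi u=(Hu^{(i)})_{i\le N},$$
$$\mathcal A\theta=\big(x-U^\top Ux,\ \ w+\gamma\Phi Ux,\ \ \gamma BUx,\ \ z\big).$$
Finally, let $J$ have $R$ rows and independent $N(0,1/R)$ entries. The design is
$$X\theta=\sqrt n\,\big(Ux,\ J\mathcal A\theta,\ 0\big)\in\mathbb R^{\mathcal E}\times\mathbb R^R\times\mathbb R^{n-|\mathcal E|-R}.\tag{5.3}$$

The second block has only $R$ rows, so any signal there is easy to detect. To avoid it, a vector must have $\mathcal A\theta\approx0$. It must then spend about $m$ non-zero coordinates on each vertex that it uses, so it can use only $O(k)$ vertices. The $t$ copies of each edge limit the number of edges that a sparse vector can use. Without them, $\Phi$ could have a large norm on sparse vectors, and the isometry property could fail.

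**Proposition 5.3.** With probability tending to one, uniformly in the inputs, the design (5.3) has the following properties.

(a) It is admissible, and $cR\le r(X)\le CR$.

(b) Suppose that $u=u_V$ for some $|V|\le k$, that $Bu=0$, and that $\|u\|_0\le S/(k\log^2n)$. Then there is $\theta\in l_0(S)$ with $X\theta=\sqrt n(u,0,0)$. It satisfies $\|\theta\|\le2\|u\|$ and $\operatorname{dist}(\theta,l_0(s))\ge\operatorname{dist}(u,l_0(s))$ for all $s\ge0$.

(c) For every $v=(x,w,z)\in l_0(2S)$ there is a set $V$ of at most $9k$ vertices such that $u=Ux$ satisfies
$$\|u-u_V\|+\|Bu\|\le C\|J\mathcal Av\| .$$

**Main result.** Put $F_D=\min(\sqrt n,\,S^{D/(D+1)})$.

**Theorem 5.4.** For every $D\ge2$ and every $R$ satisfying (5.2), there is a sequence of designs with the following properties.

(i) They are admissible, with $r(X)\asymp R$.

(ii) There is an honest ball with floor $\sqrt R$.

(iii) Assume $\mathrm{PC}_D$, fix $\varepsilon>0$ and put $f=n^{-\varepsilon}F_D$. Every implementable honest ball satisfies, for $n$ large enough,
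$$\mathbb P_0(n\hat\rho^2\ge f)\ge1/5 .$$
This remains true if coverage is required only at $0$ and at the $\theta\in\Theta$ with $n\operatorname{dist}(\theta,l_0(f))^2\ge f$.

By Theorem 5.2(b), the floor in (ii) is optimal up to constants whenever $R\le S^2$.

**Comparison with the results of Carpentier (2015).** Take $R\asymp S\log p$ and $n\le S^{2D/(D+1)}$, so that $F_D=\sqrt n$. Consider adaptation to a sparsity $S_0$ with
$$\sqrt S\le S_0\le n^{1/2-2\varepsilon}.$$
By (ii), an honest and adaptive confidence set exists on the whole model, with no margin. By (iii), an implementable one needs a margin of at least $n^{-1/4-\varepsilon/2}$. On these designs the margin $n^{-1/4}$ is thus statistically unnecessary, and yet its exponent is optimal for polynomial time.

For example, take $S=n^{3/4}$ and assume only $\mathrm{PC}_2$. The best honest radius at a very sparse vector is $n^{-5/16+o(1)}$, and the best implementable one is $n^{-1/4+o(1)}$. For $S=\sqrt n$ and large $D$, the two exponents approach $3/8$ and $1/4$.

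**Discussion.** Assumption $\mathrm{PC}_2$ alone gives a polynomial gap whenever $n\ge S^{1+\varepsilon}$.

If $\mathrm{PC}_D$ holds for all $D$, the condition $r(X)\gtrsim\min(S^2,n)$ from Section 5.1 is sharp in its exponent. Designs that satisfy it have no polynomial gap. At every polynomially smaller effective rank allowed by (5.2), some design has one.

The proof gives the same gap for testing $\theta=0$ against sparse alternatives. It also extends to designs with independent Gaussian rows and a known, singular covariance matrix (Appendix D, Step 4).

### 5.3 Procedures that take the design as an input

A method such as that of Carpentier (2015) is a single algorithm meant for all admissible designs. Call a procedure *universal* if it is computed by randomised circuits of polynomial size from the rounded entries of $(X,Y)$, and is honest for every admissible $X$. For such procedures the conjecture for graphs suffices in all regimes.

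**Theorem 5.5.** Assume $\mathrm{PC}_2$ and (5.2), and fix $\varepsilon>0$. For every universal procedure and all large $n$, there is an admissible design with $r(X)\asymp R$ on which both of the following hold.

(i) Some honest ball satisfies $n\hat\rho^2\le n^\varepsilon(s\log p+\sqrt R)$ with probability at least $1-\delta$, for all $1\le s\le S$ and $\theta\in l_0(s)$.

(ii) The universal procedure satisfies $\mathbb P_0\big(n\hat\rho^2\ge n^{-\varepsilon}\min(S,\sqrt n)\big)\ge1/5$.

In Theorem 5.4 the clique is hidden in the response. In Theorem 5.5 it is hidden in the design, which stays admissible whether or not a clique is present.

**Conclusion.** Restricted isometry makes optimal estimation feasible, but under the planted clique conjecture it does not do the same for confidence sets. The gap can fill essentially the whole interval between the two bounds of Theorem 5.2. Our designs are built for this purpose, and Theorem 5.2 shows that standard Gaussian and Fourier designs have no polynomial gap. For a design fixed in advance and $n\gg S^{4/3}$, our proof of the full gap uses the hypergraph conjecture.

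# Supplementary material

## A Proofs of Propositions 4.1 and 5.1

We use four standard facts.

**(F1)** If $M$ is $m\times d$ with independent $N(0,1/m)$ entries, then with probability at least $1-2e^{-my^2/2}$, all unit vectors $h$ satisfy $\big|\|Mh\|-1\big|\le\sqrt{d/m}+y$ (Davidson and Szarek, 2001).

**(F2)** $\mathbb P(|\chi^2_d-d|>2\sqrt{dy}+2y)\le2e^{-y}$ (Laurent and Massart, 2000).

**(F3)** Split a vector $h$ into blocks $h_1,h_2,\dots$ of $q$ coordinates, in decreasing order of absolute value. Then $\|h_{j+1}\|\le\|h_j\|_1/\sqrt q$, so $\sum_j\|h_j\|\le\|h\|+\|h\|_1/\sqrt q$.

**(F4)** For a ball, let $E_f$ be the event $\{n\max(\|\hat\theta\|^2,\hat\rho^2)\ge f\}$. If the ball contains some $\theta$ with $n\|\theta\|^2\ge4f$, then $E_f$ holds. If it contains $0$, then $\|\hat\theta\|\le\hat\rho$. Hence coverage at $0$ implies
$$\mathbb P_0(n\hat\rho^2\ge f)\ge\mathbb P_0(E_f)-\delta .$$

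**Proof of Proposition 4.1.** Each coordinate of $X^\top(\xi+\xi')$ is centred Gaussian with variance at most $2(1+\eta)n$. By a union bound, $\theta$ is feasible with probability at least $1-\delta/2$. On this event $\|\tilde\theta\|_1\le\|\theta\|_1$, so $h=\tilde\theta-\theta$ satisfies $\|h\|_1\le2\sqrt s\|h\|$. Moreover
$$\|Xh\|^2/n\le2\lambda\|h\|_1\le4\lambda\sqrt s\|h\| .$$
Apply (F3) with $q=S$. Admissibility gives $|h_j^\top(X^\top X/n-I)h_l|\le\eta\|h_j\|\|h_l\|$ for all $j,l$, and therefore
$$\|Xh\|^2/n\ge\|h\|^2-\eta(3\|h\|)^2\ge\|h\|^2/2 .$$
Thus $\|h\|\le8\lambda\sqrt s$. Since $\hat\theta$ is a closest point to $\tilde\theta$ in $l_0(S)$, we get $\|\hat\theta-\theta\|\le2\|h\|$. ∎

**Proof of Proposition 5.1.** Condition on $Y^+$. Then $v=\theta-\hat\theta$ is a fixed element of $l_0(2S)$, and $Z=\mu+g$ with $\mu=Xv/\sqrt2$ and $g\sim N(0,I_n)$.

Put $y_P=L_P+\log(8/\delta)$. Outside an event of probability at most $4\sum_Pe^{-y_P}\le\delta/2$, every $P$ satisfies
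$$\big|\|Pg\|^2-d_P\big|\le2\sqrt{d_Py_P}+2y_P,\qquad 2|\langle P\mu,g\rangle|\le2\sqrt{2y_P}\|P\mu\|\le\tfrac12\|P\mu\|^2+4y_P .$$
Since $2\sqrt{d_Py_P}+6y_P\le b_\delta\tau$, it follows that
$$\tfrac12\|P\mu\|^2\le\|PZ\|^2-d_P+b_\delta\tau\le\tfrac32\|\mu\|^2+2b_\delta\tau .$$
The left inequality and (5.1) give $\|v\|\le\hat\rho$. The right inequality, the bound $\|\mu\|^2\le n\|v\|^2$ and Proposition 4.1 give the bound on the radius. ∎

## B Proof of Theorem 5.2

**Lemma B.1.** Let $M\neq0$ be an $n\times d$ matrix with $d\ge2S$, and let $\Gamma=M^\top M$. Suppose that all principal $2S\times2S$ submatrices of $\Gamma$ have norm at most $2$. Then $\|\Gamma\|_F^2\le4d^2/S$. Moreover, there is a prior on vectors $\zeta\in l_0(S)$ with
$$\|\zeta\|^2=\tfrac1{25}\min\big(S,\ d/\|\Gamma\|_F\big),$$
under which the mixture of the laws $N(M\zeta,I_n)$ is within $1/20$ of $N(0,I_n)$ in total variation.

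*Proof.* Put $\omega=\frac1{25}\min(1,d/(S\|\Gamma\|_F))$. Let $\zeta$ have a uniformly random support $T$ of size $S$, and entries $\sqrt\omega\,\sigma_j$ with independent uniform signs. With primes denoting an independent copy, the chi-square divergence satisfies
$$1+\chi^2=\mathbb E\exp(\omega\,\sigma^\top\Gamma_{TT'}\sigma').$$
Since $\cosh y\le e^{y^2/2}$, replacing $\sigma$ and then $\sigma'$ by standard Gaussian vectors can only increase this expectation. As $\|\Gamma_{TT'}\|\le2$, we obtain
$$1+\chi^2\le\mathbb E\det(I-\omega^2\Gamma_{TT'}^\top\Gamma_{TT'})^{-1/2}\le\mathbb E\exp(\omega^2\|\Gamma_{TT'}\|_F^2).$$

Sampling without replacement is dominated by sampling with replacement for convex functions of the sum (Hoeffding, 1963, Theorem 4). Together with $e^y\le1+2y$ on $[0,1]$, this gives
$$\mathbb E\exp\Big(\sum_{j\in T}y_j\Big)\le\exp\Big(\frac{2S}d\sum_{j\le d}y_j\Big)\qquad\text{for }y_1,\dots,y_d\in[0,1].\tag{B.1}$$
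Any $S$ entries of a row of $\Gamma$ have sum of squares at most $4$. Averaging over these entries shows that $g_l=\frac Sd\sum_j\Gamma_{jl}^2\le4$ for all $l$, which proves the first claim.

Apply (B.1) to $T$ with $y_j=\omega^2\sum_{l\in T'}\Gamma_{jl}^2$, and then to $T'$ with $y_l=2\omega^2g_l$. This yields
$$1+\chi^2\le\exp(4\omega^2S^2\|\Gamma\|_F^2/d^2)\le e^{4/625}\le1.01 .$$
The total variation distance is at most $\frac12\sqrt{\chi^2}\le1/20$. ∎

**Proof of Theorem 5.2.** For (a), use Algorithm 1 with $\mathcal P=\{I_n\}$, weight $1$ and $K=2$ if $\sqrt n\le S\log p$. Otherwise use the deterministic radius $16\lambda\sqrt S$.

For (b), apply Lemma B.1 to $M=X/\sqrt n$. Since $p/2\le\operatorname{tr}\Gamma\le2p$, we get $r(X)\ge S/16$ and $p/\|\Gamma\|_F\ge\sqrt{r(X)}/2$. The vectors $\theta=\zeta/\sqrt n$ lie in $\Theta$. With $f=\|\zeta\|^2/4$, honesty and (F4) give
$$\mathbb P_0(n\hat\rho^2\ge f)\ge(1-\delta)-\tfrac1{20}-\delta\ge\tfrac34 .\tag{B.2}$$
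This proves (b). ∎

## C Proof of Proposition 5.3

The following lemma is a standard spreading property of Gaussian matrices, of the kind introduced by Kashin (1977).

**Lemma C.1.** There are absolute constants $c_0,c_1>0$ such that, if $1\le q\le c_0m/\log p$, the following holds with probability at least $1-3e^{-m/16}$. For all $h\in l_0(q)$ and all $w\in l_0(m/2)$,
$$\|Hh\|\le2\|h\|,\qquad\|w+Hh\|\ge c_1\|h\| .$$

*Proof.* For small $c_0$, (F1) with $y=1/2$ and a union bound over supports show that the first inequality fails with probability at most $2p^qe^{-m/8}\le2e^{-m/16}$.

Let $2c_1^2=e^{-12}$. Fix a unit vector $h$ and a set $T$ of at least $m/2$ rows. Then $m\|(Hh)_T\|^2$ has law $\chi^2_{|T|}$, and Chernoff's bound with parameter $1/(4c_1^2)$ gives
$$\mathbb P\big(\|(Hh)_T\|\le2c_1\big)\le e^m(2c_1^2)^{m/4}=e^{-2m}.$$
Take a $(c_1/2)$-net of the unit sphere on each support of size at most $q$. For small $c_0$, these nets have at most $e^{m/4}$ points in total. A union bound over these points and the at most $2^m$ sets $T$ has failure probability at most $e^{-m}$.

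Using the first inequality to pass from the nets to the spheres, we get $\|(Hh)_T\|\ge c_1\|h\|$ for all $h\in l_0(q)$ and all such $T$. Take $T$ to be the complement of the support of $w$. ∎

We work on the event of Lemma C.1, and on the event that
$$(1-\eta/8)\|\mathcal A\theta\|\le\|J\mathcal A\theta\|\le(1+\eta/8)\|\mathcal A\theta\|\qquad\text{for all }\theta\in l_0(aS).\tag{C.1}$$
Given $H$, the vectors $\mathcal A\theta$ lie in at most $p^{aS}$ subspaces of dimension at most $aS$. By (F1) with $y=\eta/16$ and (5.2), the event (C.1) fails with probability at most $2p^{aS}e^{-R\eta^2/512}\to0$.

**Step 1: Admissibility.** Let $x\in l_0(aS)$ and $u=Ux$. Let $x^{(i)}$ keep the blocks of the edges incident to $i$. Then $\|u^{(i)}\|\le\|x^{(i)}\|$, and
$$\|u^{(i)}\|_1\le t^{-1/2}\|x^{(i)}\|_1\le\sqrt{aS/t}\,\|x^{(i)}\|\le\sqrt q\,\|x^{(i)}\| .$$
By (F3) and Lemma C.1, $\|Hu^{(i)}\|\le4\|x^{(i)}\|$. Each edge has $D$ vertices, so
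$$\|\Phi Ux\|\le4\sqrt D\,\|x\|\qquad\text{for all }x\in l_0(aS).\tag{C.2}$$
The rows of $U$ are orthonormal. Hence, for $\theta\in l_0(aS)$,
$$\|Ux\|^2+\|\mathcal A\theta\|^2=\big\|(x,w,0,z)+\gamma(0,\Phi Ux,BUx,0)\big\|^2 .$$
The second summand on the right has norm at most $5\gamma\sqrt D\|x\|\le\eta\|\theta\|/8$. With (C.1), the ratio $\|X\theta\|^2/(n\|\theta\|^2)$ lies between $(1-\eta/8)^4$ and $(1+\eta/8)^4$. So $X$ is admissible.

**Step 2: Effective rank.** Write $X/\sqrt n=[M_0,M_1]$, where $M_1$ consists of the columns of $z$, and let $\Gamma=X^\top X/n$. Apart from zero rows, $M_1$ is a block of $J$. It has rank at most $R$, and by (F1) it has norm at most $3\sqrt{p/R}$ with probability tending to one.

All columns have squared norm in $[1/2,2]$, and $M_0$ has at most $n^{3/2}\le p/\sqrt R$ columns. Therefore
$$\frac p{4\sqrt R}\le\frac{\operatorname{tr}M_1^\top M_1}{\sqrt R}\le\|\Gamma\|_F\le\operatorname{tr}M_0M_0^\top+\sqrt R\|M_1\|^2\le\frac{11p}{\sqrt R}.$$
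Since $\operatorname{tr}\Gamma\asymp p$, this proves (a).

**Step 3: Proof of (b).** Take $\theta=(U^\top u,-\gamma\Phi u,0)$. Then $Ux=u$ and $\mathcal A\theta=0$. The block $w_i$ vanishes for $i\notin V$, so
$$\|\theta\|_0\le t\|u\|_0+km\le S$$
for large $n$. Admissibility gives $\|\theta\|\le2\|u\|$. The map $\theta\mapsto Ux$ is a contraction that sends $l_0(s)$ into $l_0(s)$, which gives the inequality between distances.

**Step 4: Proof of (c).** Put $\Delta=\|\mathcal Av\|$, so that $\Delta\le2\|J\mathcal Av\|$ by (C.1). The definition of $\mathcal A$ gives $\|Bu\|\le\Delta/\gamma$.

Write $x=x'+x''$, where $x'$ keeps the blocks with more than $t/2$ non-zero entries. Then $u'=Ux'$ has at most $4S/t\le q$ non-zero entries. On every other block, the Cauchy–Schwarz inequality gives $u_e^2\le\|x_e\|^2/2$. Hence
$$\|u-u'\|^2\le\|x''\|^2\le2\|x-U^\top Ux\|^2\le2\Delta^2 .$$
Applying (C.2) to $x''$ gives
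$$\|w+\gamma\Phi u'\|\le\Delta+4\gamma\sqrt{2D}\,\Delta\le2\Delta .$$

Let $V=\{i:\|w_i\|_0>m/2\}$. Then $|V|\le4S/m\le9k$ for large $n$. For $i\notin V$, Lemma C.1 gives $\|w_i+\gamma Hu'^{(i)}\|\ge c_1\gamma\|u'^{(i)}\|$. Every edge that is not contained in $V$ is incident to such a vertex, so
$$\|u'-u'_V\|^2\le\sum_{i\notin V}\|u'^{(i)}\|^2\le\frac{4\Delta^2}{c_1^2\gamma^2}.$$
We conclude from $\|u-u_V\|\le\|u-u'\|+\|u'-u'_V\|$. ∎

## D Proof of Theorem 5.4

Take
$$k=\lfloor F_D^{1/D}/\log n\rfloor,\qquad N=k^2,\qquad\mathcal E=\binom{[N]}D,\qquad B=0 .$$
Then $N^D\le n$ and $k^{D+1}\le S/\log^3n$, so the requirements of the construction hold. Fix a realisation of $X$ with the properties of Proposition 5.3. This gives (i).

**Step 1: The unrestricted ball.** Let $\mathcal P$ contain:

- the projector onto the second block of (5.3), with weight $1$;
- for each set $V$ of $9k$ vertices, the projector onto the rows indexed by $\binom VD$, with weight $1+9k\log N$.

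Then $\sum_Pe^{-L_P}\le2/e$. For projectors of the second kind, both $d_PL_P$ and $L_P^2$ are at most $Ck^{D+1}\log^2 n\le S$. Hence $\tau\le2\sqrt R$.

Let $v\in l_0(2S)$, and let $u$ and $V$ be as in Proposition 5.3(c), with $V$ enlarged to $9k$ vertices. Admissibility gives
$$\|v\|^2\le2\big(\|u_V\|^2+\|u-u_V\|^2+\|J\mathcal Av\|^2\big)\le C\max\big(\|u_V\|^2,\|J\mathcal Av\|^2\big).$$
So (5.1) holds with a constant $K$, and Proposition 5.1 gives (ii).

**Step 2: From a hypergraph to regression data.** Let $\beta=\min(\varepsilon/2,1/4)$, $\kappa=\lfloor N^{1/2-\beta}\rfloor$ and $\mu=1/\log n$. For a set $\mathcal K$ of $\kappa$ vertices, let $u_{\mathcal K}$ equal $\mu/\sqrt n$ on $\binom{\mathcal K}D$ and zero elsewhere. Proposition 5.3(b) provides $\theta_{\mathcal K}\in\Theta$ with $X\theta_{\mathcal K}=\sqrt n(u_{\mathcal K},0,0)$.

Since $N^D\le n$, we have $\binom\kappa D\ge cn^{-\varepsilon/2}F_D/\log^Dn$. For large $n$ it follows that
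$$n\|\theta_{\mathcal K}\|^2\ge n\operatorname{dist}(\theta_{\mathcal K},l_0(f))^2\ge\mu^2\Big(\binom\kappa D-f\Big)\ge4f .\tag{D.1}$$
In particular, coverage is required at $\theta_{\mathcal K}$.

Let $\nu_1$ be the law $N(\mu,1)$ conditioned on $(-\infty,1/(2\mu)]$. It is within $e^{-c\log^2n}$ of $N(\mu,1)$ in total variation. Its density with respect to $N(0,1)$ is at most $(1+o(1))e^{1/2}\le2$. So $\nu_0=2N(0,1)-\nu_1$ is a probability measure.

For every $e\in\mathcal E$, draw independent variables $Y_{e,0}\sim\nu_0$ and $Y_{e,1}\sim\nu_1$. Given a hypergraph with edge indicators $G_e$, put $Y_e=Y_{e,G_e}$. Fill the other coordinates of $Y$ with independent standard Gaussians.

Under $H_0$, the vector $Y$ has exactly the law $\mathbb P_0$. Under $H_1$, given the planted set $\mathcal K$, its law is within $ne^{-c\log^2n}=o(1)$ of $\mathbb P_{\theta_{\mathcal K}}$.

**Step 3: The test.** Run the implementable ball on $Y$, and let $\psi$ be the indicator of the event $E_f$ in (F4). By (D.1) and coverage,
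$$\mathbb P_{H_1}(\psi=0)\le\delta+o(1).$$

The sum of the two error probabilities is an average over auxiliary randomness that is independent of $G$. Fix a value of this randomness for which the sum does not exceed its average. Each rounded $Y_e$ is then one of two fixed bit strings, selected by $G_e$. Since $n\le N^C$, the resulting test is a circuit of size polynomial in $N$.

By $\mathrm{PC}_D$, the sum of the errors is at least $1/2-o(1)$ as $n\to\infty$. Indeed, a subsequence violating this, thinned so that its values of $N$ are distinct, would contradict the assumption. Thus $\mathbb P_0(E_f)\ge1/2-\delta-o(1)$, and (F4) gives
$$\mathbb P_0(n\hat\rho^2\ge f)\ge\tfrac12-2\delta-o(1)\ge\tfrac15 .$$
This proves (iii). ∎

**Step 4: Extension to Gaussian rows.** Construct $X$ with $\eta/3$ in place of $\eta$. Let $W$ be an $n'\times n$ standard Gaussian matrix, where $n'$ is a large constant multiple of $n$. The matrix $X'=WX/\sqrt n$ has independent rows with law $N(0,X^\top X/n)$.

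By (F1), with probability tending to one, the eigenvalues of $W^\top W/n'$ are within $\eta/3$ of $1$. Fix such a $W$. Then $X'$ is admissible. If $Y'=X'\theta+\xi''$ with $\xi''\sim N(0,I_{n'})$, then
$$\sqrt n\,(W^\top W)^{-1}W^\top Y'\sim N\big(X\theta,\ n(W^\top W)^{-1}\big),\qquad\frac{WY}{\sqrt{2n'}}\sim N\Big(\sqrt{\tfrac n{2n'}}\,X'\theta,\ \frac{WW^\top}{2n'}\Big).$$
Both covariances are at most the identity. After adding independent Gaussian noise, each model therefore simulates the other, up to a constant rescaling of $\theta$. The first map transfers (ii) to $X'$.

The second map transfers (iii). The rescaling is absorbed by the polynomial slack in (D.1). Once the auxiliary randomness is fixed, the simulated data are an affine function of $(G_e)$, which a circuit can evaluate to any polynomial precision. With enough precision, the rounded value differs from the exact rounding with probability $o(1)$.

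## E Proof of Theorem 5.5

**Step 1: A design built from a graph.** Put
$$N=\lfloor n^{\min(\varepsilon,\alpha)/30}\rfloor,\qquad k=\lfloor N^{1/4}\rfloor,\qquad\ell=\binom k8,\qquad Q=\lfloor n/(2N^8)\rfloor .$$
Let $G$ be a graph on $[N]$, drawn from $H_0$ or from $H_1$ with $\kappa=k$. Define two matrices with columns indexed by $\binom{[N]}8$:

- $\Pi_G$ is the diagonal projector onto the $8$-sets that are not cliques of $G$;
- $B_0$ has $\ell-1$ rows and independent $N(0,1/(\ell-1))$ entries.

By (F1), $\|B_0\|\le3N^4$ with probability tending to one. Then
$$B_G=N^{-5}\begin{pmatrix}\Pi_G\\B_0\end{pmatrix}$$
has norm at most $1$. Let $X_G$ be the design (5.3) with
$$D=8,\qquad\mathcal E=\binom{[N]}8\times[Q],\qquad B=B_G\otimes I_Q .$$
Under both hypotheses, the conclusions of Proposition 5.3 hold with probability tending to one.

**Step 2: Under $H_0$, a small honest ball exists.** A fixed set $V$ of $9k$ vertices contains on average $2^{-28}\binom{9k}8$ cliques of size $8$. This is at most $\ell/5$ for large $k$, because $9^8/2^{28}<0.17$. Changing one edge changes the count by at most $(9k)^6$. By the bounded differences inequality, the count exceeds $\ell/4$ with probability at most $e^{-ck^2}$.

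When the count is at most $\ell/4$, (F1) shows that the corresponding columns of $B_0$ have smallest singular value at least $1/4$, except with probability $2e^{-c\ell}$. There are at most $N^{9k}$ sets $V$. So with probability tending to one, both properties hold for all of them.

Let $y$ be supported on $\binom V8$, and put $y'=y-\Pi_Gy$. Then
$$\|y'\|\le4\|B_0y'\|\le4\|B_0y\|+12N^4\|\Pi_Gy\|,$$
and so $\|y\|\le CN^9\|B_Gy\|$.

Now let $v\in l_0(2S)$, with $u$ and $V$ as in Proposition 5.3(c). Applying the last bound to each of the $Q$ copies gives
$$\|u_V\|\le CN^9\|Bu_V\|\le CN^9\big(\|Bu\|+\|u-u_V\|\big)\le CN^9\|J\mathcal Av\| .$$
As in Step 1 of Appendix D, (5.1) follows, now with $K=CN^{18}$ and the single projector onto the second block. Proposition 5.1 then gives (i).

**Step 3: Under $H_1$, every honest ball is large.** The planted clique has $\ell$ subsets of size $8$, and $B_0$ has $\ell-1$ rows. So there is a unit vector $y$, supported on these subsets, with $B_0y=0$. It also satisfies $\Pi_Gy=0$.

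Put $S'=\lfloor S/N^9\rfloor$, so that $2S'\le Q$. For $\zeta\in l_0(S')\subset\mathbb R^Q$, the vector $u=y\otimes\zeta/\sqrt n$ lies in the kernel of $B$. It uses at most $k$ vertices and has at most $S/N^7$ non-zero entries. Proposition 5.3(b) therefore gives $\theta_\zeta\in l_0(S)$ with
$$X_G\theta_\zeta=(y\otimes\zeta,0,0),\qquad\|\zeta\|^2\le n\|\theta_\zeta\|^2\le4\|\zeta\|^2 .$$

The map $\zeta\mapsto(y\otimes\zeta,0,0)$ is an isometry. Apply Lemma B.1 to it, with $\Gamma=I_Q$ and sparsity $S'$. Under the resulting prior, $\theta_\zeta\in\Theta$ and
$$\|\zeta\|^2=\tfrac1{25}\min(S',\sqrt Q)\ge4f,\qquad\text{where }f=n^{-\varepsilon}\min(S,\sqrt n).$$
As in (B.2), every ball that is honest for $X_G$ satisfies $\mathbb P_0(n\hat\rho^2\ge f)\ge3/4$.

**Step 4: The test.** Draw $Y\sim N(0,I_n)$ independently of everything else. Run the universal procedure on $(X_G,Y)$, and let $\psi=\mathbf 1\{n\hat\rho^2\ge f\}$. By Step 3,
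$$\mathbb P_{H_1}(\psi=0)\le1/4+o(1).$$

Once $B_0,H,J,Y$ and the random bits of the procedure are fixed, each entry of $X_G$ takes at most two values. The choice between them depends only on whether one given $8$-set is a clique of $G$. The averaging argument in Step 3 of Appendix D therefore applies, and $\mathrm{PC}_2$ gives
$$\mathbb P_{H_0}(\psi=1)\ge1/4-o(1).$$

Under $H_0$, the events of Steps 1 and 2 have probability tending to one. Hence some realisation of $(G,B_0,H,J)$ in these events satisfies $\mathbb P_0(n\hat\rho^2\ge f)\ge1/5$. The corresponding design satisfies both (i) and (ii). ∎
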